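# Secure Broadcasting with Bounded Independent Keys: The Exact Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common message is sent over a discrete memoryless channel to $L\ge2$ receivers and is to be hidden from an eavesdropper. Each receiver shares an independent uniform key with the transmitter. Schaefer, Khisti, and Poor studied this problem with unlimited keys and asked how much key is needed and what is lost with less. Both questions are answered here in the worst case over channels. Let $C_\infty$ be the secrecy capacity with unlimited keys and $C_Z$ the capacity of the eavesdropper's channel. For every $L$, suitably allocated keys of total rate $C_Z$ achieve $C_\infty$, and keys of rate $C_\infty/2$ each achieve $C_\infty/2$. When $C_Z\ge C_\infty$, time-sharing between these two points and the origin is the best guarantee possible in terms of the ratio $C_Z/C_\infty$. An explicit family of channels meets it asymptotically at all key rates, already for two receivers. In particular, keys longer than the message by any fixed factor may achieve barely more than half of capacity. The worst case is also determined when each receiver is comparable with the eavesdropper in the degradedness order. For that class, keys as long as the message guarantee the fraction $L/(2L-1)$ of capacity and no larger fraction.

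## I. Introduction

In Shannon's cipher system [1], one bit of key protects one bit of message. Wyner [2] and Csiszár and Körner [3] showed that channel noise can take the place of the key, and Yamamoto [4] and Kang and Liu [5] studied the two resources together. With a single receiver there is never a reason for the key to be longer than the message. A *one-time pad* followed by a channel code already reaches the capacity of the legitimate channel.

Schaefer, Khisti, and Poor [6] introduced the *broadcast channel (BC) with independent secret keys*, in which two receivers hold different keys and want the same message. They found that padding is no longer always optimal. A key can also serve as a *fictitious message*, that is, as the randomization index of a wiretap code. They determined the secrecy capacity for several orderings of the three channels, in each case with as much key as desired. Their conclusion asks how large the keys must be, what happens when they are smaller, and how the results extend to more receivers.

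The work closest to these questions treats other models. Chia and El Gamal [7] give rates for two receivers without keys. Sun [8] allows correlated keys over a noiseless channel. Kamel *et al.* [9] store keys in the caches of an erasure BC whose receivers request individual files. Keys longer than the message are known to help under criteria other than message secrecy, such as distortion at the eavesdropper [10] and covertness [11].

This paper determines how far the assumption of unlimited keys in [6] can be relaxed by a statement that holds for all channels. We first show that a total key rate of $C_Z$ always achieves capacity. We also show that keys as long as the message achieve half of capacity for any number $L$ of receivers. Serving the receivers in turn with pads guarantees only the fraction $1/L$.

Our main result is that these guarantees, and the whole line between them, cannot be improved. We construct two-receiver channels on which any code that beats one half of capacity by a fixed fraction needs a key rate proportional to $C_Z$. The ratio of $C_Z$ to the message rate can be arbitrarily large. On these channels one receiver is degraded with respect to the eavesdropper and the other has a noiseless view of part of the input. The converse applies to all codes and is tight to within five bits per channel use.

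We then turn to ordered channels, which include the degraded channels of [6]. Their worst case is milder, depends on $L$, and is attained by erasure channels.

Section II gives the model. Section III states the results and Section IV proves them. Section V concludes, and the appendix contains the proofs of the lemmas.

### Notation

All random variables are finite and logarithms are to base 2. We write $[n]=\{1,\dots,n\}$, $[a]^+=\max\{a,0\}$, and $U_{<l}=(U_1,\dots,U_{l-1})$. Along a sequence of codes of length $n$, the symbols $\bar I$ and $\bar H$ denote the limits of $\frac1nI$ and $\frac1nH$, with superscripts $n$ dropped. For example, $\bar I(X;Z|M)=\lim\frac1nI(X^n;Z^n|M)$. Each proof uses finitely many such quantities, all bounded, so we pass to a subsequence on which they converge.

## II. BC with Independent Keys of Bounded Rate

### A. System Model

The channel $P_{Y_1\cdots Y_LZ|X}$ is discrete and memoryless, with $L\ge2$. Receiver $i$ observes $Y_i^n$ and the eavesdropper observes $Z^n$. The message $M\in\mathcal M$ and the keys $K_i\in\mathcal K_i$ are uniform and mutually independent.

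**Definition 1.** A *code* consists of a stochastic encoder from $(M,K_1,\dots,K_L)$ to $X^n$ and, for each $i$, a decoder that estimates $M$ from $(Y_i^n,K_i)$.

**Definition 2.** A rate $R$ is *achievable with key rates* $\mathbf r=(r_1,\dots,r_L)$ if there is a sequence of codes whose average error probabilities tend to zero and for which
$$\liminf\tfrac1n\log|\mathcal M|\ge R,\qquad \limsup\tfrac1n\log|\mathcal K_i|\le r_i,\qquad I(M;Z^n)\to0 .$$
The largest such rate is $C(\mathbf r)$. We write $C(r)$ when all key rates equal $r$.

The set of achievable pairs $(R,\mathbf r)$ is closed, by a diagonal argument. Put
$$C_\infty=\sup_{\mathbf r}C(\mathbf r),\qquad C_Z=\max_{P_X}I(X;Z).$$
For $L=2$, $C_\infty$ is the secrecy capacity studied in [6].

Let $T_i=(M,K_i)$. By Fano's inequality and the secrecy condition, codes that achieve $R$ with key rates $\mathbf r$ satisfy
$$R\le\bar I(T_i;Y_i),\qquad \bar I(M;Z)=0, \tag{1}$$
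$$\bar I(T_i;Z)=\bar I(K_i;Z|M)\le r_i. \tag{2}$$
Our converses use secrecy only through (1) and (2), so they also hold under weak secrecy.

### B. Two Known Coding Results

**Fact 1** (compound wiretap coding [12, Theorem 3.6]). Consider finite channels from $W$ to $B_1,\dots,B_L$ and to $E$, and any distribution $P_W$. At every rate below $\min_iI(W;B_i)-I(W;E)$ there are codes of length $b\to\infty$, with stochastic encoders, for which the error probability at every $B_i$ and the leakage $I(M;E^b)$ tend to zero.

**Fact 2** (soft covering [13, Section III-A and Remark 5], going back to Wyner and Hayashi). Fix $P_{UE}$ and $\epsilon>0$. Let $\mathcal B$ be a codebook of at least $2^{b(I(U;E)+\epsilon)}$ words drawn independently from $P_U^b$. If a uniformly chosen word is sent over $P_{E|U}$, then $I(\mathcal B;E^b)\to0$ as $b\to\infty$.

## III. Main Results

All trade-offs in this paper are described by one function. For $\rho\ge0$, $\sigma\ge1$, and $\theta\ge0$, let
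$$g_\theta(\rho,\sigma)=\min\left\{\rho,\ 1,\ 1-\frac{\sigma-\rho}{2\sigma-1+\theta\sigma(\sigma-1)}\right\}. \tag{3}$$
As a function of $\rho$, this is the polygon through
$$(0,0),\quad(\rho_0,\rho_0),\quad(\sigma,1),\qquad\text{where }\ \rho_0=\frac{1+\theta\sigma}{2+\theta\sigma}, \tag{4}$$
continued as a constant for $\rho\ge\sigma$. The variable $\rho$ will be the key rate in units of $C_\infty$.

### A. A Guarantee for Every Channel

**Theorem 1.** *For every channel and every $L$ the following hold.*

*(a) There are key rates with $\sum_ir_i\le C_Z$ and $C(\mathbf r)=C_\infty$.*

*(b) $C(C_\infty/2)\ge C_\infty/2$.*

*(c) If $C_\infty>0$, $\sigma\ge1$, and $C_Z\le\sigma C_\infty$, then $C(\rho C_\infty)\ge g_0(\rho,\sigma)\,C_\infty$ for all $\rho\ge0$.*

*Proof:* We start from codes that approach $C_\infty$. For (a), their keys are replaced by indices into shorter random lists. For (b), half of the time is spent without keys and the other half on pads. The details are in Section IV-B. ∎

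**Remark 1.** The scheme of [6, Theorem 6] for a weakest eavesdropper spends the total key rate $I(X;Z)$. Part (a) extends this budget to all channels, with no need for a formula for $C_\infty$. For $L=2$, part (b) also follows by serving the two receivers in turn.

### B. The Random Parity Channel

Fix integers $3\le k\le N$. The input is a vector $X\in\mathbb F_2^{k+N}$, and $\pi(X)$ denotes its first $k$ coordinates. In each use, the channel draws a fresh uniform $N\times(k+N)$ binary matrix $G$, unknown to the transmitter. Let $G^{(j)}$ consist of its first $j$ rows. The outputs are
$$Y_1=\dots=Y_{L-1}=\pi(X),\qquad Y_L=(G^{(k)},G^{(k)}X),\qquad Z=(G,GX). \tag{5}$$

With a long key, the transmitter places a codeword in the first $k$ coordinates and fills the other $N$ with bits of $K_L$. These bits use up the eavesdropper's $N$ equations. Receiver $L$ subtracts them, and the other receivers do not see them. Private randomness in their place would jam receiver $L$. The next theorem shows that no code avoids this expense.

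**Theorem 2.** *The channel (5) has $k-2\le C_\infty\le k$ and $C_Z\le N$. For all key rates,*
$$C(\mathbf r)\le\min\left\{r_L,\ k,\ \frac{k(N-k+r_L)}{2N-k}+3\right\}\le k\,g_0\!\left(\frac{r_L}k,\frac Nk\right)+3. \tag{6}$$

*Proof:* The converse splits the channel uses according to whether the eavesdropper can essentially recover the input. The split depends on the code and on the transmitted sequence. The details are in Section IV-C. ∎

**Remark 2.** Theorem 1(c) with $\sigma=N/C_\infty$ gives $C(r)\ge k\,g_0(r/k,N/k)-2$. Thus $C(r)$ is determined to within five bits for all $k$, $N$, and $r$. For example, take $k=10^3$ and $N=10^9$. Then $C_\infty\ge998$. If $r_L=10^6$, the secrecy capacity is below $504$, even when all other keys are unlimited.

**Corollary 1.** *For every $L\ge2$, $\sigma\ge1$, and $\rho\ge0$,*
$$\inf\frac{C(\rho C_\infty)}{C_\infty}=\min\left\{\rho,\ 1,\ \frac{\sigma-1+\rho}{2\sigma-1}\right\},$$
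*where the infimum is over channels with $L$ receivers, $C_\infty>0$, and $C_Z\le\sigma C_\infty$. Without the constraint on $C_Z$, the infimum is $\min\{\rho,\frac12\}$.*

*Proof:* The right side is $g_0(\rho,\sigma)$, so Theorem 1(c) gives one inequality. For $\sigma>1$, take $N=\lfloor\sigma(k-2)\rfloor$ in Theorem 2 and let $k\to\infty$. For $\sigma=1$, use Theorem 4(b) below. The last claim follows by letting $\sigma\to\infty$. ∎

Since (6) involves only $r_L$, the same formula gives the worst case for unequal keys, with $\rho C_\infty$ the smallest key rate.

### C. Key Rates Needed for Capacity

In (5) only one key has to be long. In fact, a channel can force any division of the budget in Theorem 1(a).

**Theorem 3.** *Let $L\ge2$, let $(\lambda_1,\dots,\lambda_L)$ be a probability vector, and let $\epsilon>0$. There is a channel with $0<C_\infty\le\epsilon C_Z$ on which $C(\mathbf r)=C_\infty$ implies*
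$$r_i\ge(\lambda_i-\epsilon)C_Z\qquad\text{for all }i.$$

*Proof:* We use $L$ random parity channels in parallel. The details are in Section IV-D. ∎

### D. Ordered Channels

Call receiver $i$ *strong* if $Z$ is a stochastically degraded version of $Y_i$, and *weak* if $Y_i$ is a stochastically degraded version of $Z$. The channel is *ordered* if every receiver is strong or weak. The receivers need not be comparable with one another. This class contains the degraded cases of [6] with the eavesdropper strongest, weakest, or in the middle.

**Theorem 4.** *Let $L\ge2$ and $\theta=1/(L-1)$.*

*(a) For every ordered channel with $C_\infty>0$ there is a $\sigma$ with $1\le\sigma\le\max\{1,C_Z/C_\infty\}$ such that*
$$C(\rho C_\infty)\ge g_\theta(\rho,\sigma)\,C_\infty\qquad\text{for all }\rho\ge0.$$
*If all receivers are strong, or all are weak, one can take $\sigma=1$.*

*(b) For every $\sigma\ge1$ there is an ordered binary erasure BC with $C_Z=\sigma C_\infty>0$ and*
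$$C(\mathbf r)\le g_\theta(r_L/C_\infty,\sigma)\,C_\infty\qquad\text{for all }\mathbf r.$$

*Proof:* If the weak receivers need long keys, then the strong receivers have spare capacity, which shortens the time needed to serve them separately. The details are in Section IV-E. ∎

Let $C_==\sup\{R:C(R)\ge R\}$ be the largest rate achievable with keys no longer than the message.

**Corollary 2.** *Among channels with $L\ge2$ receivers and $C_\infty>0$, the infimum of $C_=/C_\infty$ is $\frac12$. Among the ordered ones it is $\frac L{2L-1}$. Among ordered channels with two receivers, for $\rho\ge\frac23$,*
$$\inf\frac{C(\rho C_\infty)}{C_\infty}=1-\frac1{2\rho+1+2\sqrt{\rho^2+\rho-1}}. \tag{7}$$

*Proof:* The first claim follows from $C_\infty/2\le C_=\le C(C_\infty)$ and Corollary 1.

For ordered channels, Theorem 4(a) gives $C_=/C_\infty\ge\rho_0\ge\frac{1+\theta}{2+\theta}=\frac L{2L-1}$. For $\sigma>1$ we have $g_\theta(\rho,\sigma)<\rho$ whenever $\rho>\rho_0$. The channel of Theorem 4(b) therefore has $C_=/C_\infty\le\rho_0$. Now let $\sigma\downarrow1$.

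By Theorem 4, the left side of (7) is $1-\sup_{\sigma\ge1}\frac{\sigma-\rho}{\sigma^2+\sigma-1}$. The supremum is attained at $\sigma=\rho+\sqrt{\rho^2+\rho-1}\ge1$ and equals $1/(2\sigma+1)$. ∎

**Remark 3.** The capacity results of [6] for degraded channels with a strongest or a weakest eavesdropper thus remain true with keys of rate $C_\infty$. The result for an eavesdropper in the middle [6, Theorem 8] does not remain true with keys of rate $\rho C_\infty$, for any fixed $\rho$. At $\rho=1$, the worst-case fraction of capacity for two receivers is $4/5$ for ordered channels and $1/2$ for general channels.

## IV. Proofs

### A. Combining Transmission Strategies

Our schemes consist of phases that give different amounts of information to different receivers. A *strategy* of length $n$ consists of independent variables $W,K_1,\dots,K_L$, with each $K_i$ uniform, and an input $X^n$ jointly distributed with them. A pair of vectors $(\mathbf R,\mathbf r)$ is *feasible* if it is a limit of pairs for which some strategy satisfies
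$$nR_i\le I(W;Y_i^n|K_i)-I(W;Z^n),\qquad nr_i\ge\log|\mathcal K_i|\qquad(i\in[L]).$$

**Lemma 1.** *The feasible pairs form a closed convex set containing $(\mathbf 0,\mathbf 0)$. If $(\mathbf R,\mathbf r)$ is feasible, then $C(\mathbf r)\ge\min_iR_i$.*

The next two lemmas express the two uses of a key from [6] in this language.

**Lemma 2** (fictitious messages). *Let $W,U_1,\dots,U_p$ be independent and jointly distributed with $X^n$, and put $s_l=\frac1nI(U_l;Z^n|W,U_{<l})$. For each receiver $i$ choose $D_i\subseteq[p]$ and numbers $r_{il}\ge0$ for $l\in D_i$, such that $\sum_{i:\,l\in D_i}r_{il}\le s_l$ for every $l$. Then the pair given by*
$$r_i=\sum_{l\in D_i}r_{il},\qquad R_i=\frac{I(W,U_{D_i};Y_i^n)-I(W;Z^n)}n-\sum_{l\in D_i}s_l+r_i$$
*is feasible.*

**Lemma 3** (one-time pads). *Let $W,U_1,\dots,U_L$ be independent and jointly distributed with $X^n$. If $0\le R_i\le\frac1nI(U_i;Y_i^n|W)$ for all $i$, then $(\mathbf R,\mathbf R)$ is feasible.*

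The proofs are in Appendices A–C. Since the feasible set is closed, we may apply Lemmas 2 and 3 to the limits $\bar I$ along a sequence of codes. If a constraint holds only in the limit, multiply the chosen rates by factors tending to one.

### B. Proof of Theorem 1

Take a sequence of codes, with keys of any size, whose rates tend to $C_\infty$ and whose errors and leakage tend to zero. Then (1) holds with $R=C_\infty$.

*Part (a).* Apply Lemma 2 with $W=M$, $U_i=K_i$, $D_i=\{i\}$, and $r_i=s_i=\bar I(K_i;Z|M,K_{<i})$. Receiver $i$ obtains the rate $\bar I(T_i;Y_i)\ge C_\infty$. By the chain rule,
$$\sum_is_i=\bar I(K_1,\dots,K_L;Z|M)\le\bar I(X;Z)\le C_Z .$$
Lemma 1 gives the claim.

*Part (b).* Put $a_i=\bar I(M;Y_i)$. Suppose the transmitter generates all the keys privately and uses no shared key. With $W=M$, this shows that $(\mathbf a,\mathbf 0)$ is feasible.

Let $d_i=[C_\infty-a_i]^+$. By (1), $d_i\le\bar I(K_i;Y_i|M)$. Lemma 3 with $W=M$ and $U_i=K_i$ shows that $(\mathbf d,\mathbf d)$ is feasible. The midpoint of the two pairs gives receiver $i$ the rate $(a_i+d_i)/2\ge C_\infty/2$ at key rate $d_i/2\le C_\infty/2$.

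*Part (c).* We have found feasible pairs in which every receiver has key rate and rate equal to $(0,0)$, to $(C_\infty/2,C_\infty/2)$, and to $(\sigma C_\infty,C_\infty)$. Convexity gives the polygon (4) with $\theta=0$. ∎

### C. Proof of Theorem 2

#### 1) Proof of Achievability

The matrices are independent of the input, so $C_Z\le N$ and $C_\infty\le k$.

A uniform square binary matrix has on average fewer than two vectors in its kernel. By Jensen's inequality, its expected rank is at least its size minus one. Use the strategy of length one with $X=(W,K_L)$, where $W\in\mathbb F_2^k$ and $K_L\in\mathbb F_2^N$ are uniform and the other keys are constant. Then $I(W;Y_i)=k$ for $i<L$, and
$$I(W;Y_L|K_L)\ge k-1,\qquad I(W;Z)=H(GX|G)-H(GX|G,W)\le N-(N-1)=1. \tag{8}$$
Lemma 1 gives $C_\infty\ge k-2$.

#### 2) Proof of the Converse

Write $O_j=(G_t^{(j)},G_t^{(j)}X_t)_{t\in[n]}$, so that $O_k=Y_L^n$ and $O_N=Z^n$. The map $\pi$ acts on sequences letter by letter.

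**Lemma 4.** *Let $(T,X^n)$ have any distribution and be independent of the matrices. Then the following hold.*

*(a) $I(X^n;O_N|T)\le\frac Nk\,I(X^n;O_k|T)$.*

*(b) $H(\pi(X^n)|T)\le I(X^n;O_k|T)+2n$.*

*(c) There is a set $A\subseteq[n]$, determined by $X^n$, such that $V=(A,(X_t)_{t\notin A})$ satisfies*
$$H(V)+N\,\mathbb E|A|\le I(X^n;O_N)+2n,\qquad H(V|O_N)\le2n .$$

The proof is in Appendix D. Part (c) is an entropy form of the leftover hash lemma [14] for separately hashed sources, cf. [15], [16]. Part (b) is a finite-field relative of the entropy comparison of Davoodi and Jafar [17] for broadcasting without precise channel knowledge.

Consider codes that achieve $R$ with key rates $\mathbf r$. Let $T=T_L=(M,K_L)$ and $\sigma=N/k$. Since $Y_L$ is a function of $Z$, (1) and (2) give $R\le r_L$. We already know that $R\le k$.

For the third bound, take $A$ and $V$ from Lemma 4(c), and define
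$$\alpha=\lim\tfrac1n\mathbb E|A|,\qquad h=\bar I(X;Y_L|T,V),\qquad u=k\alpha-h .$$
We show that $u$ must be paid for in key, and that the two receivers can be served simultaneously only to the extent $u$.

*The cost in key.* Since $V$ is a function of $X^n$, Lemma 4(a) applied to $(T,V)$ gives
$$\bar I(X;Z|T)\le\bar H(V|T)+\bar I(X;Z|T,V)\le\bar H(V|T)+\sigma h .$$
Lemma 4(c) gives $\bar I(X;Z)\ge\bar H(V)+\sigma k\alpha-2$. Subtracting and using (2), we get
$$r_L\ge\bar I(T;Z)=\bar I(X;Z)-\bar I(X;Z|T)\ge\bar I(T;V)+\sigma u-2. \tag{9}$$
Given $V$ and the matrices, only the parities at times in $A$ are undetermined. Hence $\bar I(X;Y_L|V)\le k\alpha$, and
$$\begin{aligned}R\le\bar I(T;Y_L)&\le\bar I(T;V)+\bar I(T;Y_L|V)\\&=\bar I(T;V)+\bar I(X;Y_L|V)-h\le\bar I(T;V)+u.\end{aligned} \tag{10}$$
From (9) and (10),
$$(\sigma-1)u\le r_L-R+2. \tag{11}$$

*The gain in rate.* Let $\tilde X_t=X_t$ for $t\notin A$ and $\tilde X_t=0$ for $t\in A$. Let $\tilde Y_1^n$ and $\tilde Y_L^n$ be the outputs produced by $\tilde X^n$ with the same matrices. Then $\tilde X^n$ and $\tilde Y_1^n$ are functions of $V$, and $\tilde Y_L^n$ is a function of $(Y_L^n,A)$. Also $H(A)\le n$.

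We have the three bounds
$$\begin{aligned}
\bar I(M;\tilde Y_1)&\le\bar I(M;V)\le\bar I(M;Z)+\bar H(V|Z)\le2,\\
\bar I(K_1;\tilde Y_1|M)&\le\bar I(K_1;\tilde Y_1|M,K_L)\le\bar H(\tilde Y_1|T),\\
\bar H(Y_1|\tilde Y_1)&\le1+k\alpha .
\end{aligned}$$
The first uses secrecy and Lemma 4(c). The second uses the independence of $M$, $K_1$, and $K_L$. The third holds because $Y_1^n$ is recovered from $\tilde Y_1^n$, the set $A$, and $k$ bits for each $t\in A$. The sum of the left sides is at least $\bar I(T_1;Y_1)$, so
$$R\le\bar H(\tilde Y_1|T)+k\alpha+3. \tag{12}$$

Next apply Lemma 4(b) to $(T,\tilde X^n)$, which is independent of the matrices. This yields
$$\begin{aligned}
\bar H(\tilde Y_1|T)&\le\bar I(\tilde X;\tilde Y_L|T)+2\\
&\le\bar I(V;Y_L,A|T)+2\\
&\le\bar I(V;Y_L|T)+3\\
&=\bar I(X;Y_L|T)-h+3\\
&\le k-R-h+3 .
\end{aligned} \tag{13}$$
The last step uses $\bar I(X;Y_L|T)=\bar I(X;Y_L)-\bar I(T;Y_L)\le k-R$. From (12) and (13),
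$$2R\le k+u+6. \tag{14}$$

Eliminating $u$ between (11) and (14) gives
$$(2\sigma-1)R\le(\sigma-1)k+r_L+6\sigma-4 .$$
Since $6\sigma-4<3(2\sigma-1)$ and $\sigma=N/k$, this proves (6). ∎

### D. Proof of Theorem 3

Use $L$ independent parity channels in parallel. Component $i$ has parameters $k$ and $N_i=k+\lceil\lambda_ik^2\rceil$, and its input is $X_i$. In this component the eavesdropper observes $N_i$ random parities, and receiver $i$ observes the first $k$ of them. Call these observations, matrices included, $Z_i$ and $P_i$. Every other receiver observes $Q_i=\pi(X_i)$. In this subsection, the subscripts of $X$ and $Z$ denote components.

Let $\eta=L+1$. Using the strategy in (8) on every component gives $Lk-\eta\le C_\infty\le Lk$. The same rank estimate gives $\sum_i(N_i-1)\le C_Z\le\sum_iN_i$.

Consider codes that achieve a rate $R\ge Lk-\eta$. Fix $i$ and some $j\ne i$. Every receiver's channel has capacity at most $Lk$. By (1), both $\bar I(X;Y_j|T_j)$ and $\bar I(X;Y_i|T_i)$ are therefore at most $\eta$. Since $Q_i$ is part of $Y_j$ and $P_i$ is part of $Y_i$,
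$$\bar H(Q_i|T_j)\le\eta,\qquad\bar I(X_i;P_i|T_i)\le\eta .$$
Parts (b) and (a) of Lemma 4 now give
$$\bar H(Q_i|T_i)\le\eta+2,\qquad\bar I(X_i;Z_i|T_i)\le N_i\eta/k. \tag{15}$$

By the independence of the message and the keys,
$$\bar H(Q_i|M)=\bar I(K_i;Q_i|M)+\bar H(Q_i|T_i)\le\bar H(Q_i|T_j)+\bar H(Q_i|T_i)\le2\eta+2 .$$
Also $R\le\bar I(X;Y_j)\le\bar H(Q_i)+(L-1)k$, so $\bar H(Q_i)\ge k-\eta$. Secrecy then implies
$$\bar H(Q_i|Z)\ge\bar I(M;Q_i)-\bar I(M;Z)\ge k-3\eta-2 .$$

Apply Lemma 4(c) to component $i$, and let $\alpha=\lim\frac1n\mathbb E|A|$. We have $\bar H(Q_i|Z)\le\bar H(V|Z_i)+k\alpha\le2+k\alpha$, so $\alpha\ge1-(3\eta+4)/k$. The lemma also gives $\bar I(X_i;Z_i)\ge N_i\alpha-2$. Together with (2) and (15), this yields
$$r_i\ge\bar I(T_i;Z_i)=\bar I(X_i;Z_i)-\bar I(X_i;Z_i|T_i)\ge N_i\Big(1-\frac{4L+8}k\Big)-2 .$$
For fixed $L$ and $k\to\infty$, we thus have $C_Z=k^2+O(k)$, $C_\infty\le Lk$, and $r_i\ge\lambda_ik^2-O(k)$. Any sufficiently large $k$ proves the theorem. ∎

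### E. Proof of Theorem 4

#### 1) Proof of Achievability

Take codes as in Section IV-B and write $c=C_\infty$. Partition the receivers into a set $\mathcal I_+$ of strong ones and a set $\mathcal I_-$ of weak ones. Let $K_-=(K_i)_{i\in\mathcal I_-}$ and
$$s=\bar I(K_-;Z|M)\le C_Z .$$

For a weak receiver, degradedness gives $\bar I(M;Y_i)=0$. Hence, by (1),
$$c\le\bar I(K_i;Y_i|M)\le s\qquad(i\in\mathcal I_-). \tag{16}$$

For a strong receiver, let $\Delta_i=\bar I(X;Y_i)-\bar I(X;Z)\ge0$ and $t_i=[c-\Delta_i]^+\le c$. Since $\bar I(X;Y_i|T_i)\ge\bar I(X;Z|T_i)$, we have
$$\Delta_i\ge\bar I(T_i;Y_i)-\bar I(T_i;Z)\ge c-\bar I(K_i;Z|M).$$
Thus $t_i\le\bar I(K_i;Z|M)$. The independence of the keys then gives
$$s+\sum_{i\in\mathcal I_+}t_i\le\bar I(K_1,\dots,K_L;Z|M)\le\bar I(X;Z). \tag{17}$$

We construct three feasible pairs.

*Serving all receivers.* Represent $X^n$ as a function of $(M,K_-,U_*)$, where $U_*$ is finite and independent of $(M,K_-)$. Apply Lemma 2 with $W=M$, taking as the variables $U_l$ first the weak keys and then $U_*$. The numbers $s_l$ of the weak keys sum to $s$, and $s_*=\bar I(X;Z)-s$.

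A weak receiver takes for $D_i$ the index of its own key, and takes all of the corresponding $s_l$ as its key rate. It obtains rate at least $c$ at key rate at most $s$. A strong receiver takes all indices for $D_i$, with $r_{i*}=t_i$ and no other key. This is allowed by (17). It obtains the rate $\Delta_i+t_i\ge c$ at key rate at most $c$.

*Serving the weak receivers.* By (16) and Lemma 3, we can give rate $c$ at key rate $c$ to every weak receiver, and rate zero at key rate zero to every strong one.

If $\mathcal I_-$ is empty, the first pair proves the claim with $\sigma=1$. If $\mathcal I_+$ is empty, the second does. Assume from now on that both sets are nonempty. Then $|\mathcal I_+|\le1/\theta$, and $\sigma:=s/c$ lies in $[1,C_Z/c]$ by (16).

*Serving the strong receivers.* Apply Lemma 2 with $W$ constant, $p=1$, and $U_1=X^n$. Weak receivers take $D_i=\emptyset$, and have rate and key rate zero. Strong receivers take $D_i=\{1\}$ and $r_i=t_i+\theta s$, which (17) allows. Each obtains the rate $\Delta_i+r_i\ge c+\theta s$ at key rate at most $c+\theta s$.

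Mix the second and third pairs with weights $\frac{c+\theta s}{2c+\theta s}$ and $\frac c{2c+\theta s}$. Every receiver then has rate at least $\rho_0c$ and key rate at most $\rho_0c$. The first pair gives every receiver rate $c$ at key rate at most $\sigma c$. Lemma 1 yields the polygon (4).

#### 2) Proof of the Converse

Let $\kappa=1/(\sigma+1)$, and let the input be binary. Receivers $1,\dots,L-1$ observe $Y=X$. The eavesdropper and receiver $L$ observe $X$ through erasure channels that deliver it with probabilities $\sigma\kappa$ and $\kappa$, respectively. This channel is ordered, with $C_Z=\sigma\kappa$ and $C_\infty\le\kappa$.

Apply Lemma 2 with $n=p=1$, $W$ constant, $U_1=X$ uniform, and all $D_i=\{1\}$. Give the whole key rate $s_1=\sigma\kappa$ to receiver $L$. Every receiver obtains the rate $\kappa$, so $C_\infty=\kappa$.

Now consider codes that achieve $R$ with key rates $\mathbf r$, and let $T=T_L$. As before, $R\le\min\{r_L,\kappa\}$. This settles $\sigma=1$, so let $\sigma>1$. Let $E_q$ be the output of an erasure channel with delivery probability $q$. For $q\in\{\kappa,\sigma\kappa,1\}$ put
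$$\phi(q)=\bar I(X;E_q),\qquad\psi(q)=\bar I(X;E_q|T),$$
and let $\Delta=\phi(1)-\phi(\sigma\kappa)$. Relations (1) and (2) read
$$R\le\phi(\kappa)-\psi(\kappa),\qquad\phi(\sigma\kappa)-\psi(\sigma\kappa)=\bar I(K_L;Z|M)\le r_L. \tag{18}$$
In particular, $\psi(\kappa)\le\kappa-R$.

We use the standard fact that $I(X^n;E_q^n|T)$ is concave in $q$. Indeed, its derivative is $\sum_tH(X_t|T,(E_{q,t'})_{t'\ne t})$, which is nonincreasing in $q$. The function vanishes at $q=0$, and the same statements hold without $T$. Since $1-\sigma\kappa=\kappa$, concavity and (18) give
$$\psi(\sigma\kappa)\le\sigma\psi(\kappa),\qquad(\sigma-1)\Delta\le\phi(\sigma\kappa)-\phi(\kappa)\le r_L-R+(\sigma-1)\psi(\kappa). \tag{19}$$

The next step extends the sum-rate argument in the converse of [6, Theorem 8]. Let $K_+=(K_1,\dots,K_{L-1})$. Degradedness, secrecy, and the independence of the keys give
$$\begin{aligned}
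\bar I(M;Y)&=\bar I(M;Y)-\bar I(M;Z)\le\Delta,\\
\bar I(M,K_+;Y)&\le\phi(1)-\bar I(K_L;Y|M,K_+)\le\phi(1)-\bar I(K_L;Z|M)=\Delta+\psi(\sigma\kappa).
\end{aligned}$$
Independence also gives $\sum_{i<L}\bar I(K_i;Y|M)\le\bar I(K_+;Y|M)$. Therefore
$$(L-1)R\le\sum_{i<L}\bar I(T_i;Y)\le(L-2)\bar I(M;Y)+\bar I(M,K_+;Y)\le(L-1)\Delta+\psi(\sigma\kappa),$$
that is, $R\le\Delta+\theta\psi(\sigma\kappa)$. Multiplying by $\sigma-1$ and using (19) and $\psi(\kappa)\le\kappa-R$, we obtain
$$(\sigma-1)R\le r_L-R+(\sigma-1)(1+\theta\sigma)(\kappa-R).$$
This rearranges to
$$\sigma\kappa-r_L\le\big[2\sigma-1+\theta\sigma(\sigma-1)\big](\kappa-R),$$
which is the remaining bound in (3). ∎

## V. Conclusion

With one receiver, the useful key rate is bounded by the message rate. With two or more receivers holding independent keys, no multiple of the message rate suffices in general. The correct universal bound is the capacity of the eavesdropper's channel, and a channel can force essentially all of it, in any division among the receivers. Below that bound, the worst-case trade-off is given by Corollary 1 for general channels and by Theorem 4 for ordered channels. Keys as long as the message lose at most a factor of two, for any number of receivers, and this factor is approached already with two.

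These results do not give a single-letter formula for $C(\mathbf r)$ on an arbitrary given channel. It would also be of interest to know whether Gaussian multi-antenna fading channels, which resemble (5), exhibit the full factor of two.

## Appendix

### A. Proof of Lemma 1

When strategies are concatenated independently, their lengths, key lengths, and mutual informations add. This gives all rational convex combinations, and closure gives the rest. A constant input gives $(\mathbf 0,\mathbf 0)$.

Now fix a strategy and repeat it with fresh keys. This defines memoryless channels from $W$ to $B_i=(Y_i^n,K_i)$ and to $E=Z^n$. Each use consumes $n$ channel uses and $\log|\mathcal K_i|$ bits of key $i$. Since $W$ and $K_i$ are independent, $I(W;B_i)=I(W;Y_i^n|K_i)$. Fact 1 therefore achieves every rate below $\min_iR_i$. The claim extends to limits because the achievable set is closed. ∎

### B. Proof of Lemma 2

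The argument combines the sampling of shared randomness [18] with multiple-access resolvability [19]. We make the random codebooks part of the variable $W$ of a new strategy, so that only mutual informations need to be estimated.

Fix $\epsilon>0$ and use $b$ blocks of length $n$. Let $W^b$ be i.i.d. For each $l$, let $J_l$ be a string of $\lceil bn(s_l+\epsilon)\rceil$ fair bits. Let $\mathcal B_l$ be a codebook indexed by these strings, with words drawn independently from $P_{U_l}^b$. All these variables are independent. Set $U_l^b=\mathcal B_l(J_l)$ and generate the input block by block from $P_{X^n|WU_1\cdots U_p}$. Write $\mathbf Y_i$ and $\mathbf Z$ for the outputs of length $bn$.

For $l\in D_i$, give receiver $i$ a group of $\lfloor bnr_{il}\rfloor$ bits of $J_l$. The groups can be chosen disjoint by the assumption on the $r_{il}$. The bits given to receiver $i$ form its key $K_i'$, and the transmitter generates the remaining bits privately. Put $W'=(W^b,\mathcal B_1,\dots,\mathcal B_p)$. Then $W',K_1',\dots,K_L'$ are independent, so they define a strategy.

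The tuple $(W^b,U_1^b,\dots,U_p^b,\mathbf Y_i,\mathbf Z)$ is i.i.d. across blocks with the original distribution, and it is independent of $(J_1,\dots,J_p)$. Since $(W',J_{D_i})$ determines $(W^b,U_{D_i}^b)$,
$$\begin{aligned}
I(W';\mathbf Y_i|K_i')&\ge I(W',J_{D_i};\mathbf Y_i|K_i')-H(J_{D_i}|K_i')\\
&\ge b\,I(W,U_{D_i};Y_i^n)-bn\Big(\sum_{l\in D_i}(s_l+\epsilon)-r_i\Big)-2p .
\end{aligned}$$

For the leakage, the chain rule gives
$$I(W';\mathbf Z)=b\,I(W;Z^n)+\sum_lI(\mathcal B_l;\mathbf Z|W^b,\mathcal B_{<l}).$$
Given $U_{<l}^b$, the codebooks $\mathcal B_{<l}$ are independent of $(\mathcal B_l,W^b,\mathbf Z)$. Hence
$$I(\mathcal B_l;\mathbf Z|W^b,\mathcal B_{<l})\le I(\mathcal B_l;\mathbf Z,W^b,U_{<l}^b,\mathcal B_{<l})=I(\mathcal B_l;\mathbf Z,W^b,U_{<l}^b).$$
Here $(\mathbf Z,W^b,U_{<l}^b)$ is the output of the memoryless channel $P_{Z^nWU_{<l}|U_l}$ with input $\mathcal B_l(J_l)$. The mutual information of this channel under $P_{U_l}$ is $ns_l$, so the right side tends to zero by Fact 2. Divide by $bn$, and let $b\to\infty$ and then $\epsilon\to0$. ∎

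### C. Proof of Lemma 3

First suppose that $W$ is constant. By closure we may assume, for each $i$, that $R_i=0$ or $nR_i<I(U_i;Y_i^n)$. Draw independent random codebooks from the distributions $P_{U_i}^b$, indexed by independent uniform strings $J_i$ of $\lfloor bnR_i\rfloor$ bits. Pass the selected words block by block through $P_{X^n|U_1\cdots U_L}$.

Averaged over the other codebooks, receiver $i$ sees the memoryless channel $P_{Y_i^n|U_i}$. By the random coding proof of the channel coding theorem and a union bound, some choice of codebooks lets every receiver recover its own $J_i$ with vanishing error.

Fix these codebooks. Set $J_i=M_i\oplus K_i'$, where all $M_i$ and $K_i'$ are uniform and independent, and put $W'=(M_1,\dots,M_L)$. Then $W'$ is independent of $(J_1,\dots,J_L)$, so $I(W';\mathbf Z)=0$. Fano's inequality gives $I(W';\mathbf Y_i|K_i')\ge bnR_i-o(b)$. Thus $(\mathbf R,\mathbf R)$ is feasible.

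For general $W$, write $nR_i=\gamma_iI(U_i;Y_i^n|W)$ with $\gamma_i\in[0,1]$. Apply the case just proved conditionally on each $W=w$, with rates $\frac{\gamma_i}nI(U_i;Y_i^n|W=w)$. Average over $w$ using Lemma 1. ∎

### D. Proof of Lemma 4

*Part (a).* Let $F_j$ consist of row $j$ of each of the $n$ matrices, together with the corresponding parities. Given $(T,X^n)$, the variables $F_1,\dots,F_N$ are i.i.d. Hence the increments
$$I(X^n;F_j|T,F_{<j})=H(F_j|T,F_{<j})-H(F_1|T,X^n)$$
are nonincreasing in $j$. The average of the first $N$ is therefore at most the average of the first $k$.

*A common estimate.* We show that for every distribution $P$ of $X^n$ and every $j\le N$, there is a set $A$ determined by $X^n$ such that $V=(A,X_{A^c})$ satisfies
$$H(V)+j\,\mathbb E|A|\le I(X^n;O_j)+2n. \tag{20}$$
For $a\subseteq[n]$, let $P_{a^c}$ be the marginal of $P$ on the positions outside $a$. Let $d(x,x')$ be the number of times $t$ with $x_t\ne x_t'$. The sequences $x$ and $x'$ produce the same $jn$ parities with probability $2^{-jd(x,x')}$.

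The mutual information $I(X^n;O_j)$ is the entropy of the parities given the matrices. Jensen's inequality, applied to the average over the matrices, gives
$$\begin{aligned}
I(X^n;O_j)&=\mathbb E\Big[-\log\sum_{x'}P(x')\,\mathbf 1\{G_t^{(j)}x_t'=G_t^{(j)}X_t\ \text{for all }t\}\Big]\\
&\ge\mathbb E\Big[-\log\sum_{x'}P(x')\,2^{-jd(X^n,x')}\Big].
\end{aligned}$$
Group the sequences $x'$ by the set of positions at which they differ from $x$. This shows that
$$\sum_{x'}P(x')2^{-jd(x,x')}\le\sum_{a\subseteq[n]}2^{-j|a|}P_{a^c}(x_{a^c})\le2^n\max_a2^{-j|a|}P_{a^c}(x_{a^c}).$$
Let $A$ be a maximizing set for $x=X^n$, with ties broken by a fixed rule. Then
$$I(X^n;O_j)\ge j\,\mathbb E|A|+\mathbb E[-\log P_{A^c}(X_{A^c})]-n .$$
The function $(a,v)\mapsto2^{-n}P_{a^c}(v)$ is a probability distribution on the pairs $(a,v)$. Since entropy is at most cross-entropy,
$$H(V)\le n+\mathbb E[-\log P_{A^c}(X_{A^c})].$$
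The last two inequalities prove (20).

*Part (b).* Take $j=k$ in (20). Since $H(\pi(X^n))\le H(V)+k\,\mathbb E|A|$, the claim follows for constant $T$. In general, apply it conditionally on each value of $T$ and average.

*Part (c).* The first inequality is (20) with $j=N$. Moreover,
$$I(X^n;O_N)=I(V;O_N)+I(X^n;O_N|V)\le I(V;O_N)+N\,\mathbb E|A| .$$
Substituting this into (20) gives $H(V|O_N)\le2n$. ∎
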